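# Minimax Estimation of a Rough Trend under Multiplicative Stochastic Volatility: Less Noise Can Be Harder

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study estimation of the trend of a continuously observed scalar stochastic differential equation with noise level $\epsilon\to0$ and a multiplicative stochastic volatility bounded by one. The drift is bounded, bounded below by a positive constant, and Hölder of known order $\beta$. We show that the minimax mean squared error has the classical order $\epsilon^{4\beta/(2\beta+1)}$ if and only if $\beta\ge1/2$. For $\beta<1/2$ its exact order is $\epsilon^{8\beta^2/(2\beta+1)}$, which is polynomially worse than when the volatility is identically one. A single known continuous volatility function produces this loss, up to a logarithmic factor. For $\beta<1/2$ the kernel estimator with the best deterministic bandwidth has the still larger worst-case risk $\epsilon^{4\beta^2}$, and we construct a rate-optimal estimator from level crossings.

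**Keywords and phrases:** Trend coefficient; Minimax lower bound; Multiplicative stochastic volatility; Small noise; Level crossings; Kernel method.

## 1 Introduction

Prakasa Rao (2024) considered the small noise version
$$dX_s=S(X_s)\,ds+\epsilon v_s\,dW_s,\qquad v_s=\sigma_1(s,X_s)\sigma_2(s,Y_s),\qquad X_0=x_0,\quad 0\le s\le T,\tag{1.1}$$
of a model of Khlifa et al. (2016). Here $W$ is a Wiener process and $Y$ is an adapted process. The quantity to be estimated from the path of $X$ is the trend $S(x_t)$, where $x$ solves $dx_s/ds=S(x_s)$ with initial value $x_0$. For the kernel estimator
$$\widehat S_t=\frac1\varphi\int_0^TG\Big(\frac{s-t}{\varphi}\Big)dX_s\tag{1.2}$$
he obtained the following bound.

**Theorem 1.1** (Prakasa Rao (2024), Theorem 3.2)**:** *Let $\sigma_1$ grow at most linearly, let $\sigma_2$ be bounded, and let $S$ be bounded with a Lipschitz derivative of order $k+1$. Let $G$ be a bounded, compactly supported kernel with integral one and vanishing moments of orders $1,\dots,k$. If $\varphi=\epsilon^{2/(2k+3)}$ and $0<t<T$, then $E(\widehat S_t-S(x_t))^2=O(\epsilon^{4(k+1)/(2k+3)})$.*

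This is the rate $\epsilon^{4\beta/(2\beta+1)}$, with $\beta=k+1$, familiar from the case $v\equiv1$ (Kutoyants (1994)). The proof uses only an upper bound on the volatility, which suggests that among volatilities with $|v|\le1$ the hardest is $v\equiv1$. If the drift were a function of time alone, this would be true. One could read $v^2$ from the quadratic variation and add independent noise to bring it up to one.

We determine how far this picture extends for a positive drift of Hölder smoothness $\beta$. It holds down to $\beta=1/2$, and below that value it fails for every estimator. For $0<\beta<1/2$ and $0<a\le S\le b$, we obtain the following orders for the worst-case mean squared error.

| | trend $S(x_t)$ | state $x_t$ |
|---|---|---|
| minimax, $v\equiv1$ (upper bound, exact if $\beta\ge1/4$) | $\epsilon^{2\beta\min(1,4\beta)}$ | $\epsilon^{2\min(1,4\beta)}$ |
| minimax, $\lvert v\rvert\le1$ (exact) | $\epsilon^{8\beta^2/(2\beta+1)}$ | $\epsilon^{8\beta/(2\beta+1)}$ |
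| best-bandwidth $\widehat S_t$, and $X_t$, for $\lvert v\rvert\le1$ (exact) | $\epsilon^{4\beta^2}$ | $\epsilon^{4\beta}$ |

At $\beta=1/4$, for example, the three risks for the trend are $\epsilon^{1/2}$, $\epsilon^{1/3}$ and $\epsilon^{1/4}$.

Less noise can hurt because the volatility also decides where $S$ is sampled. If short noisy intervals alternate with quiet ones, the process crosses each noisy interval quickly and seldom comes back. A perturbation of $S$ placed in the noisy intervals is then hardly observed. It nevertheless shifts the deterministic path $x$, which spends a fixed fraction of its time there.

Our examples are well posed by the following result.

**Theorem 1.2** (Zvonkin (1974))**:** *If $S$ is bounded and measurable, and $\sigma$ is bounded and Lipschitz with $\inf\sigma>0$, then $dX_s=S(X_s)ds+\sigma(X_s)dW_s$ has a pathwise unique strong solution.*

**Remarks 1.1:** The closest statistical work is that of Genon-Catalot, Larédo and Nussbaum (2002). They used level crossing times to show that a small noise diffusion with positive drift is asymptotically equivalent to a white noise model. Fjordholm, Musch and Pilipenko (2022) proved that $X$ converges to $x$ for positive bounded measurable drifts and $v\equiv1$. Like them, we use the classical formula for mean passage times.

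Three further ideas are borrowed. The first order bias correction in (3.2) is standard in the estimation of functionals; see Bickel and Ritov (1988). Hiding a perturbation between design points, with critical smoothness $1/2$, is known in regression; see Brown and Zhang (1998). The transport caused by a periodic diffusion coefficient out of phase with a periodic drift, which underlies Theorem 3.4, was described by Büttiker (1987) and Landauer (1988). To our knowledge, the last two rows of the table and the estimator that attains the middle row are new.

Below, $c$ and $C$ are positive constants whose values may change. They depend neither on $\epsilon$ nor on the particular drift and volatility, and $\epsilon$ is always sufficiently small. We write $A\asymp B$ if $cB\le A\le CB$, and $\|\cdot\|_p$ for the norm of $L^p(P)$.

## 2 Preliminaries

Take $x_0=0$. Fix $0<a<b$, $L>0$, $\beta>0$ and $0<t<T$, and let $k$ be the largest integer strictly smaller than $\beta$. We use the following conditions.

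$(A_1)$ The drift belongs to the class $\Sigma_\beta$ of $k$ times differentiable functions $S:\mathbb R\to[a,b]$ with $|S^{(k)}(x)-S^{(k)}(y)|\le L|x-y|^{\beta-k}$.

$(A_2)$ The volatility $v$ is progressively measurable and $|v_s|\le1$.

$(A_3)$ The kernel $G$ is bounded and measurable, vanishes outside $[-1,1]$, has integral one, and has vanishing moments of orders $1,\dots,k$.

A *model* is a solution of (1.1), on any filtered probability space satisfying the usual conditions, for which $(A_1)$ and $(A_2)$ hold. Our upper bounds use neither uniqueness of the solution nor the product form of $v$.

Since $S$ is continuous and positive, the limit equation has exactly one solution. It is given by
$$\tau(x_s)=s,\qquad \tau(x)=\int_0^x\frac{dy}{S(y)}.$$
For $\beta>1$, interpolation shows that $S',\dots,S^{(k)}$ are bounded uniformly over $\Sigma_\beta$. In particular, $\Sigma_\beta$ is then contained in the class $\Sigma_1$ with a different $L$.

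Define the minimax risks
$$R_\epsilon=\inf_{\bar S}\sup E(\bar S-S(x_t))^2,\qquad Q_\epsilon=\inf_{\bar x}\sup E(\bar x-x_t)^2.$$
The suprema are over all models, and the infima are over measurable functions of $\{X_s,0\le s\le T\}$.

Call a continuous function $\sigma:\mathbb R\to[0,1]$ *admissible* if (1.1) with $v_s=\sigma(X_s)$ has a pathwise unique strong solution for all $S\in\Sigma_\beta$ and $\epsilon>0$. This is the case $\sigma_1=\sigma$, $\sigma_2\equiv1$. Let $R^\sigma_\epsilon$ and $Q^\sigma_\epsilon$ be the minimax risks when this volatility is given and only $S\in\Sigma_\beta$ is unknown. Then $R_\epsilon^\sigma\le R_\epsilon$ and $Q_\epsilon^\sigma\le Q_\epsilon$. The superscript $1$ refers to $\sigma\equiv1$.

**Lemma 2.1.** *Let $\beta\le1$ and $\rho=\epsilon^2/2$. For a given model, put*
$$g(x)=\frac1\rho\int_{-\infty}^x\exp\Big(-\frac1\rho\int_y^xS(y')\,dy'\Big)dy,\qquad F(x)=\int_0^xg(y)\,dy .$$

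*(a) We have $\rho g'+Sg=1$, $\;1/b\le g\le1/a$, $\;|g-1/S|\le C\epsilon^{2\beta}$ and $|F(x)-\tau(x)|\le C(\epsilon^2+\epsilon^{4\beta}|x|)$.*

*(b) With $M_s=\int_0^sg(X_{s'})v_{s'}\,dW_{s'}$, we have*
$$F(X_s)=s+\int_0^se_{s'}\,ds'+\epsilon M_s,\tag{2.1}$$
*where $|e_s|\le C\epsilon^{2\beta}$, and $e\equiv0$ if $v\equiv1$.*

*(c) For each $p\ge2$, $\;\|\sup_{s\le T}|X_s-x_s|\|_p\le C_p(\epsilon+\epsilon^{2\beta})$. If $v\equiv1$, the bound improves to $C_p(\epsilon+\epsilon^{4\beta})$.*

**Proof of (a):** Differentiation gives the equation for $g$. The number $g(x)$ is the average of $1/S(y)$ under the probability density $\rho^{-1}S(y)\exp(-\rho^{-1}\int_y^xS)$ on $(-\infty,x]$. This density is at most $(b/\rho)e^{-a(x-y)/\rho}$, and the two bounds on $g$ follow. For the last assertion, integrate the identity
$$\frac1S-g=\frac{\rho g'}S=\rho gg'+S\Big(\frac1S-g\Big)^2 .$$

**Proof of (b):** By Itô's formula, the drift of $F(X_s)$ is $(Sg)(X_s)+\rho v_s^2g'(X_s)$. This equals $1+e_s$ with $e_s=(v_s^2-1)(1-Sg)(X_s)$.

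**Proof of (c):** We have $|X_s-x_s|\le b|F(X_s)-s|+b|\tau(x_s)-F(x_s)|$ and $0\le x_s\le bT$. Apply (a), (b) and the Burkholder–Davis–Gundy inequality. ∎

The next lemma is the usual analysis of (1.2), as in Kutoyants (1994) and Prakasa Rao (2024).

**Lemma 2.2.** *Under $(A_1)$–$(A_3)$, for $0<\varphi\le\min(t,T-t)$,*
$$\|\widehat S_t-S(x_t)\|_2\le C\Big(\big\|\sup_{s\le T}|X_s-x_s|\big\|_2^{\min(\beta,1)}+\varphi^\beta+\epsilon\varphi^{-1/2}\Big).$$

**Proof:** The error equals
$$\int G(y)[S(X_{t+\varphi y})-S(x_{t+\varphi y})]dy+\int G(y)[S(x_{t+\varphi y})-S(x_t)]dy+\frac\epsilon\varphi\int_0^TG\Big(\frac{s-t}\varphi\Big)v_s\,dW_s .$$
For the first term use the Hölder continuity of $S$ and Jensen's inequality. For the third use the Itô isometry. The $k$-th derivative of $s\mapsto S(x_s)$ is a polynomial in $S(x_s),\dots,S^{(k)}(x_s)$, so it is uniformly Hölder of order $\beta-k$. Taylor's formula and $(A_3)$ bound the second term by $C\varphi^\beta$. ∎

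**Lemma 2.3.** *Let $\sigma$ be admissible and let $S_0,S_1\in\Sigma_\beta$ be such that $(S_1-S_0)/\sigma$ is bounded, with $0/0=0$. Let $E_j$ denote expectation under the drift $S_j$, and put*
$$K=\frac1{2\epsilon^2}E_0\int_0^T\Big(\frac{S_1-S_0}{\sigma}\Big)^2(X_s)\,ds .$$
*Then, for all numbers $\vartheta_0,\vartheta_1$ and every estimator $\bar\vartheta$,*
$$\max_{j=0,1}E_j(\bar\vartheta-\vartheta_j)^2\ge e^{-K}(\vartheta_1-\vartheta_0)^2/16.$$

**Proof:** By Girsanov's theorem and uniqueness in law, the Kullback–Leibler divergence between the two laws of $X$ is at most $K$. Every test between them therefore has maximal error probability at least $e^{-K}/4$ (Tsybakov (2009), Theorem 2.2). Apply this to the test that selects the $\vartheta_j$ nearest to $\bar\vartheta$. ∎

Put $m=(a+b)/2$, $z=mt$ and $\theta=\min(L,b-a)/4$. For $\beta<1/2$ our reference drift will be
$$S_0(x)=m+\theta\min\{(x-z)_+,1\}^\beta.\tag{2.2}$$
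Its cusp at $z$ turns uncertainty about $x_t$ into uncertainty about $S(x_t)$. We write $x^j$ and $\tau_j$ for the functions $x$ and $\tau$ associated with a drift $S_j$.

**Lemma 2.4.** *Let $\beta<1/2$ and let $\sigma$ be admissible. Suppose that $f:\mathbb R\to[0,\theta]$ satisfies $|f(x)-f(y)|\le3\theta|x-y|^\beta$ and that $f/\sigma$ is bounded. Put $I=\int_0^zf(y)dy$, and let $K$ be as in Lemma 2.3 for the drift (2.2) and $S_1=S_0+f$. Then*
$$Q_\epsilon^\sigma\ge ce^{-K}I^2,\qquad R_\epsilon^\sigma\ge ce^{-K}I^{2\beta}.$$

**Proof:** Both drifts lie in $\Sigma_\beta$. We have $x^0_t=z$ and $S_0(x_t^0)=m$. Moreover
$$t-\tau_1(z)=\int_0^z\frac{f}{m(m+f)}\,dy\ge \frac I{b^2},$$
so $x^1_t-z\ge aI/b^2$. Since $S_1\ge S_0$ and $I\le\theta z$, it follows that $S_1(x_t^1)-m\ge cI^\beta$. Apply Lemma 2.3. ∎

The last lemma will bound the time spent in the noisy intervals.

**Lemma 2.5.** *Let $J$ be a compact interval and let $\Phi\in C^1(J)$ take values in $2\pi\mathbb Z$ at both endpoints. In every model with $v_s=\sigma(X_s)$,*
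$$E\int_0^T(1_J\,\sigma^2\,\Phi'\sin\Phi)(X_s)\,ds\le\frac{4|J|}{\epsilon^2}.$$

**Proof:** The function $H(x)=\int_{-\infty}^x1_J(1-\cos\Phi)\,dy$ is of class $C^2$. It satisfies $0\le H\le2|J|$, $H'\ge0$ and $H''=1_J\Phi'\sin\Phi$. Since $S>0$, Itô's formula gives
$$2|J|\ge EH(X_T)-H(0)\ge\frac{\epsilon^2}2E\int_0^T(\sigma^2H'')(X_s)\,ds.\qquad∎$$

## 3 Main Results

Put
$$h=\epsilon^{2/(2\beta+1)},\qquad w=h^2,\qquad\delta=w^2/\epsilon^2,\qquad r=w^\beta=\epsilon^{4\beta/(2\beta+1)} .$$

We first define the estimators to be used when $\beta<1/2$. Let $\eta(y)=\inf\{s\ge0:X_s\ge y\}$, and let $\Pi$ be the projection of $\mathbb R$ onto $[1/b,1/a]$. With $y_i=iw$ and $\eta_i=\eta(y_i)$, set
$$U(y)=\Pi\Big(\frac{\eta(y)-\eta(y-h)}h\Big),\qquad U_i=U(y_i),\qquad Z_i=\frac{X_{\eta_i+\delta}-y_i}{\delta}.\tag{3.1}$$
Thus $U_i$ is a preliminary estimator of $1/S(y_i)$. The variable $Z_i$ is a noisy but nearly unbiased estimator of $S(y_i)$. It gives the same observation time $\delta$ to every level, however long the process stays there. We estimate $\tau(y_j)$ by
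$$\widehat\tau_j=w\sum_{i=0}^{j-1}(2U_i-U_i^2Z_i),\qquad0\le j\le N:=\lceil bT/w\rceil.\tag{3.2}$$
Let $\nu$ be the first $j\le N$ with $\widehat\tau_j\ge t$, and let $\nu=N$ if there is none. Define
$$\widetilde x_t=\nu w,\qquad\widetilde S_t=1/U(\widetilde x_t+h).\tag{3.3}$$
The computation is sequential and uses the path only up to the time $\eta(\widetilde x_t+h)+\delta$. If the observation ends before that time, we put $\widetilde x_t=0$ and $\widetilde S_t=a$. No knowledge of $\sigma_1$, $\sigma_2$ or $Y$ is required beyond $(A_2)$.

**Theorem 3.1:** *Consider the models satisfying $(A_1)$ and $(A_2)$.*

*(a) If $\beta\ge1/2$, then $R_\epsilon\asymp R^1_\epsilon\asymp\epsilon^{4\beta/(2\beta+1)}$ and $Q_\epsilon\asymp Q^1_\epsilon\asymp\epsilon^2$.*

*(b) If $0<\beta<1/2$, then*
$$R_\epsilon\asymp\epsilon^{8\beta^2/(2\beta+1)},\qquad Q_\epsilon\asymp\epsilon^{8\beta/(2\beta+1)}.$$
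*The estimators (3.3) attain these rates. The lower bounds hold even when the volatility is known to be $v_s=\sigma_\epsilon(X_s)$, where*
$$\sigma_\epsilon(x)=\max\{\sin(x/w),\ \sqrt w/\epsilon\}.\tag{3.4}$$

The function (3.4) is Lipschitz, positive and at most one. The next result shows that raising it to one makes the problem easier.

**Theorem 3.2:** *Let $0<\beta<1/2$ and $\gamma=\min(1,4\beta)$. Then*
$$c\epsilon^{2\beta}\le R_\epsilon^1\le C\epsilon^{2\beta\gamma},\qquad c\epsilon^2\le Q_\epsilon^1\le C\epsilon^{2\gamma}.$$
*Since $\gamma>4\beta/(2\beta+1)$, the ratios $R_\epsilon/R^1_\epsilon$ and $Q_\epsilon/Q^1_\epsilon$ grow at least like a positive power of $1/\epsilon$.*

The function (3.4) depends on $\epsilon$. This dependence can be removed at the cost of a logarithm. Fix $0<z_*\le z$, put $\Phi_*(x)=\exp\{1/(z_*-x)\}$ for $x<z_*$, and define
$$\sigma_*(x)=\begin{cases}\min(z_*-x,1)\,\max\{\sin\Phi_*(x),\,1/\Phi_*(x)\},&x<z_*,\\0,&x\ge z_*.\end{cases}$$
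This is a continuous function with values in $[0,1]$, and it depends neither on $\epsilon$ nor on $\beta$. It is not Lipschitz near $z_*$.

**Theorem 3.3:** *The function $\sigma_*$ is admissible, and for every $0<\beta<1/2$,*
$$R_\epsilon^{\sigma_*}\ge c\,\frac{\epsilon^{8\beta^2/(2\beta+1)}}{\log^3(1/\epsilon)},\qquad Q_\epsilon^{\sigma_*}\ge c\,\frac{\epsilon^{8\beta/(2\beta+1)}}{\log^6(1/\epsilon)} .$$

Finally, the kernel estimator misses the rate of Theorem 3.1(b) even if the volatility stays close to one.

**Theorem 3.4:** *Let $0<\beta<1/2$ and $0<\lambda<1$. Let $G$ satisfy $(A_3)$ and put $\varphi_0=\min(t/2,T-t)$. Then*
$$\inf_{0<\varphi\le\varphi_0}\sup E(\widehat S_t-S(x_t))^2\asymp\epsilon^{4\beta^2},\qquad\sup E(X_t-x_t)^2\asymp\epsilon^{4\beta}.$$
*The suprema may be taken either over all models or over the models with $\lambda\le v\le1$.*

## 4 Proofs of Theorems

**Proof of Theorem 3.1(a):** Lemma 2.1(c) gives $\|\sup_s|X_s-x_s|\|_2\le C\epsilon$, so $Q_\epsilon\le C\epsilon^2$. For $\beta\ge1/2$ we have $\epsilon^{\min(\beta,1)}\le h^\beta=\epsilon h^{-1/2}$. Lemma 2.2 with $\varphi=h$ therefore gives $R_\epsilon\le Ch^{2\beta}$.

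The lower bounds are the classical ones. Lemma 2.3 with $\sigma\equiv1$ and the constant drifts $m$ and $m+\epsilon$ gives $Q^1_\epsilon\ge c\epsilon^2$.

For the trend, take a smooth $\psi:\mathbb R\to[0,1]$ that is supported in $[-1,1]$ and equals one on $[-1/2,1/2]$. Compare the constant drift $m$ with
$$S_1(x)=m+c_0h^\beta\psi((x-z)/h),$$
which belongs to $\Sigma_\beta$ if $c_0$ is small. The expected occupation density of $ms+\epsilon W_s$ is at most $1/m$, so $K\le Ch^{2\beta+1}/\epsilon^2=C$. Also $0\le t-\tau_1(z)\le Ch^{1+\beta}$, whence $0\le x_t^1-z\le h/2$ and $S_1(x^1_t)=m+c_0h^\beta$. Lemma 2.3 gives $R^1_\epsilon\ge ch^{2\beta}$. ∎

**Proof of Theorem 3.1(b):** We must show that $Q_\epsilon\asymp r^2$ and $R_\epsilon\asymp r^{2\beta}$. Since $\beta<1/2$,
$$\delta\le w\le\epsilon^2\le h\le r,\qquad\epsilon/\sqrt h=h^\beta,\qquad\epsilon\sqrt\delta=w,\qquad\epsilon\sqrt{w/\delta}=h^{2\beta}=r.\tag{4.1}$$

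*Lower bound.* The function $\sigma_\epsilon$ is admissible by Theorem 1.2. Let
$$J=\big[0,\,2\pi w\lfloor z/(2\pi w)\rfloor\big],\qquad\Phi(x)=x/w,\qquad u=1_J(\sin\Phi)_+.$$
We have $\sigma_\epsilon\ge u$ everywhere, and $\sigma_\epsilon^2=w/\epsilon^2$ wherever $\sin\Phi\le0$. Hence $1_J\sigma_\epsilon^2\sin\Phi\ge u^3-w/\epsilon^2$, and Lemma 2.5 yields
$$E_0\int_0^Tu^3(X_s)\,ds\le(4z+T)\frac w{\epsilon^2}.\tag{4.2}$$

Take $f=\theta w^\beta u^3$. Then
$$|f(x)-f(y)|\le\theta w^\beta\min(1,3|x-y|/w)\le3\theta|x-y|^\beta,$$
and $(f/\sigma_\epsilon)^2\le\theta^2w^{2\beta}u^3$. By (4.2),
$$K\le Cw^{2\beta+1}\epsilon^{-4}=C .$$
The interval $J$ consists of whole periods of $\sin\Phi$ and $|J|\to z$, so $I\ge cw^\beta=cr$. Lemma 2.4 gives $Q_\epsilon^{\sigma_\epsilon}\ge cr^2$ and $R_\epsilon^{\sigma_\epsilon}\ge cr^{2\beta}$.

*Upper bound.* Fix a model. For the analysis only, continue $X$ beyond $T$ by putting $v_s=0$ and $\mathcal F_s=\mathcal F_T$ for $s>T$. Then every $\eta(y)$ is finite and (2.1) holds at all times. In Steps 1–4 the estimators are computed from this continued path. Step 5 returns to the observed path.

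*Step 1: the preliminary estimator.* We claim that for $y\ge h$ and $p\ge2$,
$$\|U(y)-1/S(y)\|_p\le C_ph^\beta.\tag{4.3}$$
Let $\eta'=\eta(y-h)$, $D=\eta(y)-\eta'$ and $D_n=\min(D,n)$. We have $X_{\eta'}=y-h$, $X_{\eta'+D_n}\le y$ and $|e_s|\le1/2$. So (2.1) gives
$$D_n/2\le h/a+\epsilon|M_{\eta'+D_n}-M_{\eta'}| .$$
By the Burkholder–Davis–Gundy inequality, $\|D_n\|_p\le Ch+C_p\epsilon\|D_n\|_p^{1/2}$. Solving this inequality and letting $n\to\infty$, we get $\|D\|_p\le C_p(h+\epsilon^2)\le C_ph$.

Now apply (2.1) between the times $\eta'$ and $\eta(y)$:
$$\Big\|D-\int_{y-h}^yg(x)\,dx\Big\|_p\le C_p(\epsilon^{2\beta}h+\epsilon\sqrt h)\le C_ph^{1+\beta}.$$
By Lemma 2.1(a) and $(A_1)$, the integral differs from $h/S(y)$ by at most $Ch^{1+\beta}$. The projection $\Pi$ does not increase the error, and (4.3) follows.

*Step 2: the bias terms.* Write $Z_i=S(y_i)+B_i+\xi_i$, where
$$B_i=\frac1\delta\int_{\eta_i}^{\eta_i+\delta}[S(X_s)-S(y_i)]\,ds,\qquad\xi_i=\frac\epsilon\delta\int_{\eta_i}^{\eta_i+\delta}v_s\,dW_s .$$
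The identity $2U-U^2S=1/S-S(U-1/S)^2$ gives
$$\begin{aligned}\widehat\tau_j-\tau(y_j)={}&\Big[\sum_{i<j}\frac w{S(y_i)}-\tau(y_j)\Big]-w\sum_{i<j}S(y_i)\Big(U_i-\frac1{S(y_i)}\Big)^2\\&-w\sum_{i<j}U_i^2B_i-w\sum_{i<j}U_i^2\xi_i .\end{aligned}\tag{4.4}$$
We bound the $L^2$ norm of the maximum over $j\le N$ of the absolute value of each term, using $Nw\le C$.

The first term is the error of a Riemann sum and is at most $Cw^\beta=Cr$. In the second, the indices with $y_i<h$ contribute at most $Ch\le Cr$. The other indices contribute at most $Ch^{2\beta}=Cr$, by (4.3) with $p=4$. The third term also contributes at most $Cr$, since the inequalities of Jensen and Doob give
$$\|B_i\|_2\le L\big\|\sup_{s\le\delta}|X_{\eta_i+s}-y_i|\big\|_2^\beta\le L(b\delta+2\epsilon\sqrt\delta)^\beta\le Cr .$$

*Step 3: the noise term.* The intervals $(\eta_i,\eta_i+\delta]$ may overlap, so we split them at the later crossing times. Write $\xi_i=\sum_{l\ge0}\xi_{i,l}$, where
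$$\xi_{i,l}=\frac\epsilon\delta\int_{\eta_{i+l}}^{\eta_{i+l+1}}1_{\{s\le\eta_i+\delta\}}\,v_s\,dW_s .$$
Almost surely only finitely many terms are nonzero. The variable $U_i$ is bounded and $\mathcal F_{\eta_i}$-measurable. Hence $U_i^2\xi_{i,l}$ is $\mathcal F_{\eta_{i+l+1}}$-measurable and has conditional mean zero given $\mathcal F_{\eta_{i+l}}$. For fixed $l$, these variables are therefore martingale differences in $i$.

If $\eta_{i+l}\le\eta_i+\delta$, the martingale $s\mapsto\epsilon\int_{\eta_i}^{\eta_i+s}v\,dW$ reaches the level $lw-b\delta\ge(l-b)w$ by time $\delta$. Its quadratic variation at that time is at most $\epsilon^2\delta=w^2$. The Itô isometry and the exponential martingale inequality give
$$E\xi_{i,l}^2\le\frac{\epsilon^2}\delta P(\eta_{i+l}\le\eta_i+\delta)\le\frac{\epsilon^2}\delta e^{-(l-b)_+^2/2}.$$
Apply Doob's inequality for each $l$ and sum over $l$:
$$\Big\|\max_{j\le N}\Big|w\sum_{i<j}U_i^2\xi_i\Big|\Big\|_2\le Cw\sqrt{\frac{N\epsilon^2}\delta}\sum_{l\ge0}e^{-(l-b)_+^2/4}\le C\epsilon\sqrt{\frac w\delta}=Cr .$$
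Together with Step 2, this proves
$$\|\Delta\|_2\le Cr,\qquad\text{where }\Delta=\max_{j\le N}|\widehat\tau_j-\tau(y_j)|.\tag{4.5}$$

*Step 4: inversion.* We have $\nu\ge1$ and $\widehat\tau_{\nu-1}<t$, so $\tau(\widetilde x_t-w)\le t+\Delta$. Either $\widehat\tau_\nu\ge t$ or $\widetilde x_t=y_N\ge x_t$, and in both cases $\tau(\widetilde x_t)\ge t-\Delta$. Since $\tau'\ge1/b$, it follows that $|\widetilde x_t-x_t|\le w+b\Delta$. By (4.5),
$$\|\widetilde x_t-x_t\|_2\le Cr.\tag{4.6}$$

Next,
$$|\widetilde S_t-S(x_t)|\le b^2\max_{j\le N}\Big|U(y_j+h)-\frac1{S(y_j+h)}\Big|+L(h+|\widetilde x_t-x_t|)^\beta .$$
Choose $p\ge2$ with $2/p\le\beta-2\beta^2$, which is possible because $\beta<1/2$. By (4.3), the maximum has $L^p$ norm at most
$$C(N+1)^{1/p}h^\beta\le Ch^{\beta-2/p}\le Ch^{2\beta^2}=Cr^\beta.$$
With (4.6) and Jensen's inequality, we obtain $\|\widetilde S_t-S(x_t)\|_2\le Cr^\beta$.

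*Step 5: the observation interval.* The estimators computed from the observed path agree with those just analysed unless $\eta(\widetilde x_t+h)+\delta>T$. On that event $X_{T-\delta}<\widetilde x_t+h$, whereas $x_{T-\delta}\ge x_t+a(T-\delta-t)$. For small $\epsilon$ the event thus implies
$$\sup_{s\le T}|X_s-x_s|+|\widetilde x_t-x_t|\ge a(T-t)/2 .$$
By Markov's inequality, Lemma 2.1(c) with $p=4$, and (4.6), its probability is at most $C(\epsilon^{8\beta}+r^2)\le Cr^2$. The default values have bounded errors. Hence $Q_\epsilon\le Cr^2$ and $R_\epsilon\le Cr^{2\beta}$. ∎

**Proof of Theorem 3.2:** For $v\equiv1$, Lemma 2.1(c) gives $\|\sup_s|X_s-x_s|\|_2\le C\epsilon^\gamma$, which bounds $Q^1_\epsilon$. Lemma 2.2 with $\varphi=h$ then bounds $R_\epsilon^1$, since $h^\beta\le\epsilon^\beta\le\epsilon^{\beta\gamma}$. For the lower bounds, use Lemma 2.4 with $f\equiv\theta\epsilon$. In this case $K=\theta^2T/2$ and $I=\theta z\epsilon$. ∎

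**Proof of Theorem 3.3:** *Admissibility.* On each half-line $(-\infty,z_*-1/j]$, the function $\sigma_*$ is Lipschitz and bounded away from zero. Theorem 1.2 and localization give a pathwise unique strong solution up to the time $\zeta=\lim_j\eta(z_*-1/j)$. The coefficients are bounded, so on $\{\zeta<\infty\}$ this solution has a limit at $\zeta$, necessarily equal to $z_*$. Continuing it along the ordinary differential equation gives a global strong solution.

It remains to prove uniqueness after $\zeta$. For $\kappa>0$, take a convex $C^2$ function $H_\kappa$ that has slope $-1$ on $(-\infty,z_*]$ and vanishes on $[z_*+\kappa,\infty)$. Then $\sigma_*^2H_\kappa''=0$ and $SH_\kappa'\le0$, so $H_\kappa(X)$ is a supermartingale for any solution $X$. Consequently
$$E[(z_*-X_s)_+;\,\zeta\le s]\le H_\kappa(z_*)\le\kappa .$$
Letting $\kappa\to0$ shows that $X$ stays in $[z_*,\infty)$ after $\zeta$. There it solves the ordinary differential equation, whose solution is unique.

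*Lower bound.* Put
$$n=\lceil1/w\rceil,\quad\ell=\log n,\quad J=\{x<z_*:2\pi n\le\Phi_*(x)\le4\pi n\},\quad u=1_J(\sin\Phi_*)_+ .$$
Then $\ell\asymp\log(1/\epsilon)$ and, for small $\epsilon$, $J\subset(0,z)$. On $J$ we have $z_*-x=1/\log\Phi_*\asymp1/\ell$ and $(z_*-x)^2\Phi_*'=\Phi_*$. It follows that
$$|J|\asymp\ell^{-2},\qquad\Lambda:=\max_J\Phi_*'\asymp n\ell^2,\qquad1_J\,\sigma_*^2\,\Phi_*'\sin\Phi_*\ge2\pi nu^3-1 .$$
Lemma 2.5 gives
$$E_0\int_0^Tu^3(X_s)\,ds\le\frac{T+4|J|\epsilon^{-2}}{2\pi n}\le\frac C{n\ell^2\epsilon^2}.$$

Take $f=\theta\Lambda^{-\beta}u^3$. Since $u^3$ has Lipschitz constant at most $3\Lambda$, the function $f$ satisfies the Hölder condition of Lemma 2.4. Also $(f/\sigma_*)^2\le Cn^{-2\beta}\ell^2u^3$, so $K\le Cn^{-2\beta-1}\epsilon^{-4}\le C$. A change of variable gives
$$I\ge\theta\Lambda^{-\beta-1}\int_{2\pi n}^{4\pi n}(\sin y)_+^3\,dy\ge cn^{-\beta}\ell^{-2-2\beta}\ge cr\ell^{-3}.$$
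Lemma 2.4 and the inequality $6\beta<3$ complete the proof. ∎

**Proof of Theorem 3.4:** The upper bounds hold over all models, by Lemma 2.1(c) and Lemma 2.2 with $\varphi=h$. For the lower bounds we construct two models with $\lambda\le v\le1$. Their random paths will be within $O(\epsilon)$ of each other, while their limit paths will be at distance at least $c\epsilon^{2\beta}$ at time $t$.

The first model has the drift $S_0$ of (2.2) and $v\equiv1$. Let $g_0$ be the corresponding function of Lemma 2.1. It equals $1/m$ on $(-\infty,z]$.

For the second model, recall that $\rho=\epsilon^2/2$. Put $q=2\pi\rho\lfloor z/(8\pi\rho)\rfloor$, $J=[0,q]$, and
$$\Gamma(x)=1_J(x)\sin^3(x/\rho),\qquad\chi=\rho\Gamma',\qquad\sigma=\Big(1-\frac{1-\lambda^2}3\chi_+\Big)^{1/2}.$$
Since $|\chi|\le3$, we have $\lambda\le\sigma\le1$. The function $\sigma$ is Lipschitz and equals one outside $J$. With $\mu=c_1\rho^\beta$, define
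$$g_1=g_0+\mu\Gamma,\qquad S_1=\frac{1-\mu\sigma^2\chi}{1/m+\mu\Gamma}\ \text{ on }J,\qquad S_1=S_0\ \text{ outside }J .$$
The difference $S_1-S_0$ is bounded by $C\mu$ and has Lipschitz constant at most $C\mu/\rho$. So $S_1\in\Sigma_\beta$ if the constant $c_1>0$ is small enough. By construction,
$$\rho\sigma^2g_1'+S_1g_1=1\quad\text{on }\mathbb R.\tag{4.7}$$
The second model has drift $S_1$ and volatility $\sigma(X_s)$.

We first compare the limit paths. On $J$,
$$1/S_1=1/m+\mu\Gamma+\mu\sigma^2\chi/m+O(\mu^2).$$
Both $\Gamma$ and $\chi$ have integral zero, and $\int\chi_+^2\,dx\ge c$. Therefore
$$\tau_1(z)=t-\frac{\mu(1-\lambda^2)}{3m}\int\chi_+^2\,dx+O(\mu^2)\le t-c\mu .$$
As in the proof of Lemma 2.4, this implies
$$x_t^1-x_t^0\ge c\epsilon^{2\beta},\qquad S_1(x_t^1)-S_0(x_t^0)\ge c\epsilon^{2\beta^2}.\tag{4.8}$$

Now let $X^0$ and $X^1$ be the strong solutions of the two models, driven by the same $W$, and put $F_j(x)=\int_0^xg_j\,dy$. By (2.1), (4.7) and Itô's formula,
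$$F_j(X^j_s)=s+\epsilon M_s^j,\qquad j=0,1,$$
where each $M^j$ is a stochastic integral with uniformly bounded integrand. Since $\Gamma$ has mean zero over each period, $|F_1-F_0|\le C\mu\rho$. As $F_0'\ge1/b$, we obtain
$$\big\|\sup_{s\le T}|X_s^1-X_s^0|\big\|_2\le C\epsilon.\tag{4.9}$$
By (4.8), (4.9) and the triangle inequality, $\sum_j\|X_t^j-x_t^j\|_2\ge c\epsilon^{2\beta}-C\epsilon$. This proves the assertion about $X_t$.

Finally, let $A=\{\epsilon\sup_{s\le T}|M_s^1|<t/4\}$, so that $P(A)\to1$. The function $F_1$ is increasing and $F_1(q)=q/m\le t/4$. Hence, on $A$, we have $X_s^1>q$ for all $s\in[t/2,T]$. At these times $\sigma(X^1_s)=1$ and $S_1(X_s^1)=S_0(X_s^1)$.

Let $\widehat S^j_t$ be the estimator (1.2) computed from $X^j$, with any $\varphi\le\varphi_0$. By the local property of stochastic integrals, the noise terms of $\widehat S_t^0$ and $\widehat S_t^1$ agree almost surely on $A$. Thus
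$$|\widehat S_t^1-\widehat S_t^0|\,1_A\le L\Big(\int|G(y)|\,dy\Big)\sup_{s\le T}|X_s^1-X_s^0|^\beta .$$
Using (4.8) and (4.9), we conclude that
$$\sum_{j=0,1}\|\widehat S_t^j-S_j(x_t^j)\|_2\ge c\epsilon^{2\beta^2}P(A)^{1/2}-C\epsilon^\beta,$$
with constants independent of $\varphi$. Since $2\beta^2<\beta$, the theorem follows. ∎

**Remarks 4.1:** Theorem 3.1 remains true if $(A_2)$ is weakened to $|v_s|\le C_0(1+|X_s|)$ with a fixed $C_0\ge1$, which is the growth allowed by Prakasa Rao (2024). The lower bounds are unaffected. For the upper bounds, switch the volatility off when $|X|$ first reaches $bT+1$. This gives a model with bounded volatility, and the bound can be absorbed into $\epsilon$. By Doob's inequality the path on $[0,T]$ is changed with probability $O(\epsilon^2)$. If the estimators are projected onto $[a,b]$ and $[0,bT]$, their risks change by $O(\epsilon^2)$.

**Remarks 4.2:** Two neighbouring rates are not determined here. One is the exact rate for $v\equiv1$ when $\beta<1/4$, where the bounds of Theorem 3.2 do not match. The other is the minimax rate for $\beta<1/2$ under a fixed positive lower bound on the volatility. It lies between the lower bound of Theorem 3.2 and the upper bound of Theorem 3.1(b).
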